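\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}

\begin{document}

\title[From weak concentration to Lipschitz transport]{From weak concentration to Lipschitz transport for superquadratic spin systems.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
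We study Gibbs measures on $(\R^d)^n$ whose one-site potentials have a curvature growing at least like a positive power, and whose interaction has a Hessian dominated entrywise by a matrix of bounded norm. The interaction need not be small or convex, and no lattice structure is assumed. We prove that if the measure and all its conditional measures share a concentration bound, with an arbitrarily slow rate, then they are Lipschitz images of standard Gaussian measures, with a constant independent of $n$. Hence, uniformly in volume and boundary condition, the weak Poincar\'e inequality, the integrated $\Gamma_2$ criterion, the log-Sobolev inequality, Gaussian isoperimetry and Lipschitz transport are all equivalent.
\end{abstract}

\maketitle

\section{Introduction, setting and main results.}\label{secintro}

Functional inequalities form a hierarchy. At the bottom one finds concentration of measure with an arbitrary rate, and the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW}. Next come the Poincar\'e inequality, the log-Sobolev inequality and Gaussian isoperimetry. At the top is the property of being a Lipschitz image of a Gaussian measure, which Caffarelli \cite{Caf} established for uniformly log-concave measures.

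The paper \cite{CG} of Cattiaux and Guillin is built around the integrated $\Gamma_2$ criterion, an equivalent form of the Poincar\'e inequality, and it brings together two ways of proving the latter. One is E. Milman's theorem \cite{Mil}: for a \emph{log-concave} measure, any concentration bound implies a Poincar\'e inequality, with no dependence on the dimension. The other is the criterion of Helffer and Ledoux \cite{Hel,Led} for perturbations of product measures. It needs no convexity, but the interaction has to be \emph{weak} compared with the one-site spectral gaps.

We show that, for perturbations of superquadratic product measures, there is an analogue of Milman's theorem which needs neither convexity nor smallness. Convexity is replaced by uniformity in the volume and the boundary condition, as is customary for Gibbs measures. The conclusion then goes beyond the Poincar\'e inequality and reaches the top of the hierarchy.

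\subsection{Framework.}\label{subsecframe}

Let $I=\{1,\dots,n\}$. We consider on $(\R^d)^I$ a probability measure
$$\mu(dx)=Z^{-1}\,e^{-W(x)-\sum_{i\in I}h_i(x_i)}\,dx\,,$$
where $W$ and the $h_i$'s are of class $C^2$. We write $\mu(f)$ for the integral of $f$. Vectors carry the Euclidean norm and matrices the operator norm. The $d\times d$ blocks of $\Hess W$ are denoted by $\nabla^2_{ij}W$. The \emph{off-diagonal part} of a block matrix is obtained by erasing its diagonal blocks.

Fix $c_0,\delta>0$, $c_1\geq0$ and $K\geq1$. We shall use the following assumptions.
\begin{enumerate}
\item[(H1)] $\Hess h_i(s)\geq(c_0|s|^\delta-c_1)\,\mathrm{Id}$ for all $i\in I$ and $s\in\R^d$.
\item[(H2)] $\|\Hess W(x)\|\leq K$ for all $x$.
\item[(H3)] There is a symmetric matrix $\kappa$ with $\|\kappa\|\leq K$ such that $\|\nabla^2_{ij}W(x)\|\leq\kappa_{ij}$ for all $x$ and all $i,j\in I$.
\end{enumerate}
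(H1) allows the $\varphi^4$ potential with arbitrarily deep wells and arbitrary external fields. (H3) implies (H2), and the bound $\|\kappa\|\leq K$ holds as soon as $\sup_i\sum_j\kappa_{ij}\leq K$. Thus (H3) covers interactions with bounded second derivatives on any graph of bounded degree, summable long range interactions and mean field interactions, with two or more bodies and at any temperature. We call $(c_0,c_1,\delta,K)$ \emph{the data}.

For $\Lambda\subset I$ and $x_\Lambda\in(\R^d)^\Lambda$, let $\mu(\cdot|x_\Lambda)$ be the probability measure on $(\R^d)^{I\setminus\Lambda}$ obtained by freezing the spins of $\Lambda$ in the density of $\mu$. Set
$$\G(\mu)=\{\mu(\cdot|x_\Lambda)\ ;\ \Lambda\subsetneq I,\ x_\Lambda\in(\R^d)^\Lambda\}\,.$$
This family contains $\mu$. Each $\nu\in\G(\mu)$ is a system of the same kind, with the same data, and $\G(\nu)\subset\G(\mu)$. \emph{Under a hypothesis on the whole of $\G(\mu)$, it is therefore enough to prove our conclusions for $\mu$ itself.}

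The marginal law of $x_\Lambda$ has potential $\sum_{i\in\Lambda}h_i+U_\Lambda$, where $U_I=W$ and otherwise
$$U_\Lambda(x_\Lambda)=-\ln\int e^{-W(x_\Lambda,y)-\sum_{j\notin\Lambda}h_j(y_j)}\,dy\,.$$
Under (H1) and (H2) the $h_j$'s grow faster than quadratically and $W$ at most quadratically. We may thus differentiate under the integral sign, and get
\begin{align}
\nabla_\Lambda\,\mu(f|x_\Lambda)&=\mu(\nabla_\Lambda f|x_\Lambda)-\Cov(f,\nabla_\Lambda W|x_\Lambda)\,,\label{eqgrad}\\
\Hess U_\Lambda&=\mu(\nabla^2_{\Lambda\Lambda}W|x_\Lambda)-\Cov(\nabla_\Lambda W|x_\Lambda)\,.\label{eqhess}
\end{align}

Let $\pi\propto e^{-H}dx$, where $H$ is $C^2$ and $\Hess H$ is bounded from below. The diffusion $dY_t=\sqrt2\,dB_t-\nabla H(Y_t)dt$ is conservative and $\pi$-symmetric, and we denote its semi-group by $P_t$. The spectral gap $SG(\pi)$ is the largest $\rho$ such that $\rho\Var_\pi(f)\leq\pi(|\nabla f|^2)$ for all $f$. The \emph{integrated $\Gamma_2$ criterion} (\cite{Led}, \cite[Theorem 1.3]{CG}) says that $SG(\pi)\geq\rho$ if and only if
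\begin{equation}\label{eqG2}
\pi\big(\|\Hess f\|_{HS}^2+\langle\nabla f,\Hess H\,\nabla f\rangle\big)\geq\rho\,\pi(|\nabla f|^2)\quad\text{for all }f\in C_0^\infty\,.
\end{equation}

\subsection{The main results.}\label{subsecmain}

Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function, and let $\nu^+$ denote the outer Minkowski content.

\begin{theorem}\label{thmmain}
Assume (H1) and (H3). Consider the following statements, each one being required for all $\nu\in\G(\mu)$ with a common constant or rate function.
\begin{enumerate}
\item[(1)] (Concentration.) For every $\varepsilon>0$, any two Borel sets of $\nu$-measure at least $\varepsilon$ are at distance at most $R(\varepsilon)<+\infty$.
\item[(2)] (Weak Poincar\'e.) $\Var_\nu(f)\leq\beta(s)\,\nu(|\nabla f|^2)+s\Osc^2(f)$ for all $s>0$ and all bounded Lipschitz $f$, with $\beta(s)<+\infty$.
\item[(3)] (Poincar\'e, or integrated $\Gamma_2$.) $SG(\nu)\geq\rho>0$.
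\item[(4)] (Log-Sobolev.) $\Ent_\nu(f^2)\leq C_{LS}\,\nu(|\nabla f|^2)$ for all bounded Lipschitz $f$.
\item[(5)] (Gaussian isoperimetry.) $\nu^+(E)\geq c_{Is}\,\mathcal I(\nu(E))$ for all Borel sets $E$, with $c_{Is}>0$.
\item[(6)] (Transport.) $\nu$ is the image of the standard Gaussian measure of the same dimension under an $L$-Lipschitz map.
\end{enumerate}
They are equivalent in the following quantitative sense. Each of them implies every other one, with a constant or rate function depending only on the given one and on the data, and in particular not on $n$ or $d$.

The equivalence of (1), (2) and (3) only requires (H1) and (H2).
\end{theorem}

The implications $(6)\Rightarrow(5)\Rightarrow(4)\Rightarrow(3)\Rightarrow(2)$ are classical, see \cite{BGL}. If (2) holds and two sets $E,F$ of measure at least $\varepsilon$ are at distance $D>0$, the function $\min(1,\dist(\cdot,E)/D)$ gives $\varepsilon^2\leq\beta(\varepsilon^2/2)D^{-2}+\varepsilon^2/2$. This proves (1). The content of the theorem is thus $(1)\Rightarrow(3)$ and $(3)\Rightarrow(6)$.

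\medskip

Let us compare with earlier work. E. Milman extended his theorem to curvature bounded from below in \cite{Mil2}. There one has to assume Gaussian concentration, with a rate large enough to compensate the negative curvature.

For finite range systems on a lattice, the equivalence of (3), (4) and decay of correlations is due to Stroock and Zegarlinski \cite{SZ} for compact spins (see also Lu and Yau \cite{LY}), and to Yoshida \cite{Yo} for unbounded spins. Extensions, in particular to long range interactions, are given in \cite{OR,Me,HM}. Zegarlinski \cite{Ze} deduced Gaussian isoperimetry from strong mixing. For finitely many spin values, the theory of spectral independence \cite{ALO,CLV} leads from covariance bounds under all conditionings to spectral gap and entropy inequalities on general graphs of bounded degree. These works start from quantitative bounds on variances or correlations, and do not construct Lipschitz maps.

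Outside the log-concave case, Lipschitz maps are mostly obtained with the heat flow of Kim and Milman \cite{KM}, see \cite{MS,FMS}. This flow was applied to lattice field theories in \cite{Sh,BBD}, and to mean field systems with convex energy in \cite{CNZ}. The method requires a bound on the covariance of the tilted measure $e^{\langle\xi,x\rangle-t|x|^2/2}\mu$ for \emph{every} $\xi$ and $t$. It breaks down if some change of the external field produces a phase transition, which is compatible with (3) (Example \ref{extilt}). To our knowledge $(3)\Rightarrow(6)$ is new even for nearest neighbour systems on a lattice. Note that (6) carries further information. For instance, all the eigenvalues of the generator are at least $L^{-2}$ times the Ornstein--Uhlenbeck ones \cite{Mil3}.

\medskip

The proof has three steps. In section \ref{secconc} a stopping time argument turns (1) into exponential concentration. In section \ref{secpoinc} we reveal the spins in random order and obtain (3). In section \ref{sectransp} we split the sites into a bounded number of classes, so that the marginal on each class, given the previous ones, satisfies the Helffer--Ledoux criterion. For superquadratic potentials this criterion is stable under tilting, so the heat flow can be run one class at a time.

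Section \ref{secappli} contains applications, and shows that neither $\delta>0$ nor the uniformity over $\G(\mu)$ can be dropped. Our constants are very large, and we do not try to optimize them.

\medskip

All three steps use one lemma on a single spin, proved in the Appendix. For $B\geq0$, let $\M(B)$ be the set of probability measures $m\propto e^{-v}ds$ on $\R^d$ with $v\in C^2$ and
$$\Hess v(s)\geq(c_0|s|^\delta-c_1-B)\,\mathrm{Id}\,.$$
Put $\|\phi\|_{*,m}=\sup\{\Cov_m(\phi,u)\,;\,\Lip(u)\leq1\}$ and $\theta=\delta/(\delta+2)$.

\begin{lemma}\label{lemone}
There are $g(B)\in(0,1]$ and $C(B)<+\infty$, depending only on $B$ and the data, such that every $m\in\M(B)$ satisfies $SG(m)\geq g(B)$ and
\begin{equation}\label{eqsuper}
\Var_m(\phi)\leq C(B)\left(\frac{m(|\nabla\phi|^2)}{\ln^{1+\theta}(e/p)}+\frac{\|\phi\|^2_{*,m}}{\sqrt p}\right)
\end{equation}
for all $p\in(0,1]$ and all bounded Lipschitz $\phi$.
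\end{lemma}

\section{Self-improvement of concentration.}\label{secconc}

In this section we assume (H1), (H2) and statement (1). We begin with the force exerted on a frozen spin. Moving that spin essentially tilts the conditional measure by this force, so (1) controls a whole family of exponential tilts.

\begin{lemma}\label{lemforce}
Let $\ell=1+K\,R(e^{-K}/10)$ and $t_0=1/(2\ell)$. Let $i\in\Lambda\subsetneq I$, let $\nu=\mu(\cdot|x_\Lambda)$ and let $w\in\R^d$ be a unit vector. If $a$ is a $\nu$-median of $\langle w,\nabla_iW(x_\Lambda,\cdot)\rangle$, then $F=\langle w,\nabla_iW(x_\Lambda,\cdot)\rangle-a$ satisfies $\nu(e^{t_0|F|})\leq4$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ put $Z_t=\nu(e^{tF})$ and $\pi_t=Z_t^{-1}e^{tF}\nu$. Let $\nu_t\in\G(\mu)$ be obtained from $\nu$ by replacing $x_i$ with $x_i-tw$. Taylor's formula and (H2) give $\nu_t\geq e^{-K}\pi_t$. The function $F$ is $K$-Lipschitz, so (1) applied to $\nu_t$ yields
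\begin{equation}\label{eqsep}
\min\big(\pi_t(F\leq b),\,\pi_t(F\geq b+\ell)\big)<1/10\qquad\text{for all }b\in\R\,.
\end{equation}
For $t=0$ we get $\nu(F\geq\ell)<1/10$ and $\nu(F\leq-\ell)<1/10$. In particular $\nu(-\ell<F\leq0)\geq2/5$.

Whenever $\pi_t(F\geq\ell)\leq1/10$, we have $Z_t\leq\frac{10}9e^{t\ell}$. If moreover $t\leq t_0$, it follows that
$$\pi_t(F\leq0)\geq\frac25\,\frac{e^{-t\ell}}{Z_t}\geq\frac9{25e}>\frac1{10}\,,$$
and then $\pi_t(F\geq\ell)<1/10$ by \eqref{eqsep}. So the continuous function $t\mapsto\pi_t(F\geq\ell)$ never takes the value $1/10$ on $[0,t_0]$, and stays below it. Hence $Z_{t_0}\leq\frac{10}9e^{1/2}<2$. Changing $w$ into $-w$ completes the proof.
\end{proof}

The lemma has two consequences. First, $\Var_\nu(F)\leq8/t_0^2$. By \eqref{eqhess}, the marginal law of one spin, given any set of other spins, belongs to $\M(K+8/t_0^2)$. Its spectral gap is therefore at least $g_0:=g(K+8/t_0^2)$.

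Second, let $E'\subset(\R^d)^{I\setminus\Lambda}$ have positive Lebesgue measure, and consider $q=\mu(E'|x_\Lambda)$ as a function of $x_i$. Jensen's inequality gives $\nu(|F|\,|E')\leq t_0^{-1}\ln(4/q)$ and $\nu(|F|)\leq t_0^{-1}\ln4$. By \eqref{eqgrad}, $|\nabla q|\leq2t_0^{-1}q\ln(4/q)$, whence
\begin{equation}\label{eqcontig}
\ln\big(4/q(s')\big)\leq e^{2|s-s'|/t_0}\,\ln\big(4/q(s)\big)\qquad\text{for all }s,s'\in\R^d\,.
\end{equation}

We now run an argument of John--Nirenberg type. These two facts will control the overshoot at the stopping time.

\begin{proposition}\label{propexp}
Assume (H1), (H2) and (1). There is $r_0$, depending only on $R$ and the data, such that for all $\nu\in\G(\mu)$ and all $1$-Lipschitz $f$ with $\nu$-median $0$,
$$\nu(f>r+r_0)\leq\tfrac12\,\nu(f>r)\qquad\text{for all }r\geq0\,.$$
Consequently $\Var_\nu(f)\leq\sigma^2\Lip^2(f)$ for all Lipschitz $f$, where $\sigma$ is a universal multiple of $r_0$.
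\end{proposition}

\begin{proof}
We may take $\nu=\mu$. Choose successively
$$D=4/\sqrt{g_0}\,,\qquad\varepsilon=\min\big(1/128,\,32^{-\exp(2D/t_0)}\big)\,,\qquad r_0=R(\varepsilon)+1+D\,.$$
Fix $r\geq0$ and put $r'=r+R(\varepsilon)+1$. For $0\leq k\leq n$ define
$$p_k=\mu(f>r'\,|x_1,\dots,x_k)\,,\qquad p'_k=\mu(f>r'+D\,|x_1,\dots,x_k)\,.$$
Let $\tau$ be the first $k$ with $p_k\geq\varepsilon$, and $\tau=+\infty$ if there is none. Note that $\tau\leq n$ on $\{f>r'\}$.

The sets $\{f\leq r\}$ and $\{f>r'\}$ are at distance larger than $R(\varepsilon)$. By (1), $p_k\geq\varepsilon$ implies $\mu(f\leq r|x_1,\dots,x_k)<\varepsilon$ (for $k=n$ this is trivial). Since $\mu(f\leq r)\geq1/2$, we deduce that $\tau\geq1$. We also deduce that
\begin{equation}\label{eqtau}
\mu(f>r)\geq(1-\varepsilon)\,\mu(\tau\leq n)\,.
\end{equation}

Fix $k\geq1$ and $x_1,\dots,x_{k-1}$ such that $\tau\geq k$. Let $m$ be the conditional law of $x_k$, and set
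$$E=\{x_k\,;\,p'_k>1/8\}\,,\qquad F=\{x_k\,;\,p_k\geq\varepsilon\}=\{x_k\,;\,\tau=k\}\,.$$
Then $F$ contains the open $D$-neighbourhood of $E$. Indeed, let $s\in E$ and $|s'-s|\leq D$. On the set
$$E'=\{y\,;\,f(x_1,\dots,x_{k-1},s,y)>r'+D\}$$
we have $f(x_1,\dots,x_{k-1},s',y)>r'$. If $k=n$, this already says that $s'\in F$. If $k<n$, the set $E'$ has conditional probability larger than $1/8$ when $x_k=s$. By \eqref{eqcontig}, it has conditional probability at least $\varepsilon$ when $x_k=s'$, so again $s'\in F$.

We claim that $m(E)\leq m(F)/8$. If $m(F)>1/2$, Markov's inequality suffices, since $m(E)\leq8p_{k-1}<8\varepsilon\leq1/16$. If $m(F)\leq1/2$, apply the Poincar\'e inequality of $m$ to $\phi=(1-\dist(\cdot,E)/D)_+$, which vanishes outside $F$. As $m(\phi)^2\leq m(F)\,m(\phi^2)$, we get
$$\tfrac12\,m(E)\leq\tfrac12\,m(\phi^2)\leq\Var_m(\phi)\leq\frac{m(F)}{g_0D^2}=\frac{m(F)}{16}\,.$$
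This proves the claim.

It follows that $m(p'_k\mathbf 1_F)\leq m(F)/8+m(E)\leq m(F)/4$. Integrating over $\{\tau\geq k\}$ and summing over $k$, we find
$$\mu(f>r+r_0)=\sum_{k=1}^n\mu(p'_k\,\mathbf 1_{\tau=k})\leq\tfrac14\,\mu(\tau\leq n)\,.$$
We conclude with \eqref{eqtau}. The variance bound follows by iterating, for $f$ and for $-f$.
\end{proof}

\section{From variances to the integrated $\Gamma_2$ criterion.}\label{secpoinc}

We only need to control the variance of two kinds of Lipschitz functions. Assume that for every $\nu=\mu(\cdot|x_\Lambda)\in\G(\mu)$, all Lipschitz functions $u_i$ on $\R^d$ and all $w\in(\R^d)^\Lambda$,
\begin{equation}\label{eqV}
\begin{split}
\Var_\nu\Big(\sum_{i\notin\Lambda}u_i(x_i)\Big)&\leq\sigma^2\sum_{i\notin\Lambda}\Lip^2(u_i)\,,\\
\Var_\nu\big(\langle w,\nabla_\Lambda W\rangle\big)&\leq\sigma^2K^2|w|^2\,.
\end{split}
\end{equation}
Under the assumptions of Proposition \ref{propexp}, both bounds hold.

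\begin{proposition}\label{proppoinc}
Assume (H1), (H2) and \eqref{eqV}. Then (3) holds, with $\rho$ depending only on $\sigma$ and the data.
\end{proposition}

The proof interpolates between two known ways of estimating the increments of a martingale. One is the gradient estimate of Lu and Yau \cite{LY}, which we sum over the frozen sites. The other is the covariance estimate of spectral independence \cite{ALO,CLV}, which we sum over the free sites.

\begin{proof}
Condition \eqref{eqV} is inherited by conditional measures, so it is enough to treat $\mu$. Below $C$ depends only on $\sigma$ and the data. By \eqref{eqhess}, the law $m_{i,\Lambda}$ of $x_i$ given $x_{\Lambda\setminus i}$ belongs to $\M(K+\sigma^2K^2)$.

Let $f\in C_0^\infty$. Put $f_\Lambda=\mu(f|x_\Lambda)$ and $v(\Lambda)=\mu(\Var(f|x_\Lambda))$. Denote by $\mathbf E_p$ the expectation over a random set $\Lambda$ which contains each site independently with probability $p$. The polynomial $G(p)=\mathbf E_p\,v(\Lambda)$ satisfies $G(0)=\Var_\mu(f)$, $G(1)=0$ and
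\begin{equation}\label{eqrusso}
-G'(p)=\sum_i\mathbf E_p\big[v(\Lambda\setminus i)-v(\Lambda\cup i)\big]=\sum_i\mathbf E_p\,\mu\big(\Var_{m_{i,\Lambda}}(f_{\Lambda\cup i})\big)\,.
\end{equation}
In view of Lemma \ref{lemone} we introduce
$$a_i(\Lambda)=\mu\big(|\nabla_if_{\Lambda\cup i}|^2\big)\,,\qquad b_i(\Lambda)=\mu\big(\|f_{\Lambda\cup i}\|^2_{*,m_{i,\Lambda}}\big)\,.$$
Neither quantity depends on whether $i\in\Lambda$. Hence, for $0<p<1$,
$$\sum_i\mathbf E_p\,a_i=\frac1p\,\mathbf E_p\sum_{i\in\Lambda}a_i\,,\qquad\sum_i\mathbf E_p\,b_i=\frac1{1-p}\,\mathbf E_p\sum_{i\notin\Lambda}b_i\,.$$

By \eqref{eqgrad}, Cauchy--Schwarz and the second line of \eqref{eqV},
$$|\nabla_\Lambda f_\Lambda|^2\leq2\,\mu(|\nabla_\Lambda f|^2\,|x_\Lambda)+2\sigma^2K^2\Var(f|x_\Lambda)\,.$$
Since $\mathbf E_p|\nabla_\Lambda f|^2=p|\nabla f|^2$, this gives
\begin{equation}\label{eqa}
\sum_i\mathbf E_p\,a_i\leq2\,\mu(|\nabla f|^2)+\frac{2\sigma^2K^2}p\,G(p)\,.
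\end{equation}

Next fix $x_\Lambda$. For $1$-Lipschitz functions $u_i$ and a unit vector $(\alpha_i)_{i\notin\Lambda}$, the first line of \eqref{eqV} gives
$$\sum_{i\notin\Lambda}\alpha_i\Cov_{m_{i,\Lambda}}(f_{\Lambda\cup i},u_i)=\Cov\Big(f,\sum_{i\notin\Lambda}\alpha_iu_i(x_i)\,\Big|\,x_\Lambda\Big)\leq\sigma\Var^{1/2}(f|x_\Lambda)\,.$$
We optimize over the $u_i$'s and $\alpha$, then square and integrate. This yields
\begin{equation}\label{eqb}
\sum_i\mathbf E_p\,b_i\leq\frac{\sigma^2}{1-p}\,G(p)\,.
\end{equation}

For $p\leq1/2$, we bound the variances in \eqref{eqrusso} by \eqref{eqsuper}, with the same $p$, and use \eqref{eqa} and \eqref{eqb}. For $p>1/2$, we use the spectral gap of $m_{i,\Lambda}$ and \eqref{eqa} only. In both cases
$$-G'(p)\leq C\,\mu(|\nabla f|^2)+C\left(\frac1{p\,\ln^{1+\theta}(e/p)}+\frac1{\sqrt p}\right)G(p)\,.$$
The function in brackets has integral $2+1/\theta$ on $(0,1)$. Gronwall's lemma, run backwards from $G(1)=0$, gives $\Var_\mu(f)\leq Ce^{C(2+1/\theta)}\mu(|\nabla f|^2)$.
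\end{proof}

Propositions \ref{propexp} and \ref{proppoinc} prove $(1)\Rightarrow(3)$ under (H1) and (H2).

\section{From the integrated $\Gamma_2$ criterion to Lipschitz transport.}\label{sectransp}

In this section we assume (H1), (H3) and statement (3), and we set
$$B=K+K^2/\rho\,,\qquad g=g(B)\,.$$
The Poincar\'e inequality and \eqref{eqhess} give
\begin{equation}\label{eqB}
\|\Hess U_\Lambda\|\leq B\qquad\text{for all }\Lambda\subset I\,.
\end{equation}

\subsection{Sparse marginals interact weakly.}

We want to make the off-diagonal part of $\Hess U_\Lambda$ small on each class of a partition of $I$. The difficulty is that one partition has to work for all configurations. We shall reduce the problem to a single matrix with non-negative entries, for which the following paving lemma of \cite{BHKW} is available. We recall its proof.

\begin{lemma}{(Berman--Halpern--Kaftal--Weiss)}\label{lempave}
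Let $M$ be a symmetric $n\times n$ matrix with non-negative entries, and let $r\geq1$ be an integer. There is a partition $I=I_1\cup\dots\cup I_r$, with possibly empty classes, such that the off-diagonal part of each submatrix $(M_{ij})_{i,j\in I_k}$ has norm at most $\|M\|/r$.
\end{lemma}

\begin{proof}
As there are finitely many partitions, we may assume by approximation that all entries are positive. Let $w$ be a positive eigenvector with $Mw=\|M\|w$. Choose a partition minimizing $\sum_k\sum_{i\neq j\in I_k}M_{ij}w_iw_j$. Moving a site to another class cannot decrease this sum. Hence, for $i\in I_k$,
$$\sum_{j\in I_k\setminus i}M_{ij}w_j\leq\frac1r\sum_{j\neq i}M_{ij}w_j\leq\frac{\|M\|}r\,w_i\,.$$
Schur's test concludes.
\end{proof}

\begin{proposition}\label{propsparse}
There is a partition $I=I_1\cup\dots\cup I_r$, with $r$ depending only on $\rho$ and the data, which has the following property. For every $k$, every $\Lambda\supset I_k$ and every $x_\Lambda$, the off-diagonal part of $(\nabla^2_{ij}U_\Lambda(x_\Lambda))_{i,j\in I_k}$ has norm at most $g/2$.
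\end{proposition}

\begin{proof}
Choose $t_1>0$ such that $K^2e^{-\rho t_1}/\rho\leq g/4$, and define
$$M=\kappa+\int_0^{t_1}e^{c_1t}\,\kappa\,e^{t\kappa}\,\kappa\,dt\,.$$
This matrix is symmetric, has non-negative entries, and satisfies $\|M\|\leq K':=K+t_1K^2e^{(c_1+K)t_1}$. We take $r=\lceil4K'/g\rceil$ and the partition given by Lemma \ref{lempave}.

If $\Lambda=I$, then $U_\Lambda=W$ and the blocks of its Hessian have norms at most $M_{ij}$, so the claim is clear. Otherwise let $\nu=\mu(\cdot|x_\Lambda)$, and let $P_t$ be its semi-group. For $w\in(\R^d)^\Lambda$, the function $F_w=\langle w,\nabla_\Lambda W(x_\Lambda,\cdot)\rangle$ is $K|w|$-Lipschitz. We split the covariance in \eqref{eqhess} as
$$\Cov_\nu(F_w,F_{w'})=\int_0^{t_1}\nu\big(\langle\nabla P_tF_w,\nabla F_{w'}\rangle\big)\,dt+\Cov_\nu(P_{t_1}F_w,F_{w'})\,.$$
Write the two terms on the right as $\langle w,Qw'\rangle$ and $\langle w,Q'w'\rangle$.

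The spectral gap controls $Q'$ in operator norm:
$$0\leq\langle w,Q'w\rangle\leq e^{-\rho t_1}\Var_\nu(F_w)\leq\frac g4\,|w|^2\,.$$
The block diagonal part of $Q'$ obeys the same two bounds. So the off-diagonal part of any principal block submatrix of $Q'$ has norm at most $g/4$.

The matrix $Q$ is controlled entrywise, by finite speed of propagation. Let $Y$ and $Y'$ be two copies of the diffusion associated with $\nu$, driven by the same Brownian motion. Put $\Delta_l=|Y_l-Y'_l|$ for $l\notin\Lambda$, and $\Delta_l=0$ for $l\in\Lambda$. By (H1) and (H3), for almost every $t$,
$$\Delta_l'(t)\leq c_1\Delta_l(t)+\sum_j\kappa_{lj}\Delta_j(t)\,.$$
Since $\kappa$ has non-negative entries, $\Delta(t)\leq e^{c_1t}e^{t\kappa}\Delta(0)$ coordinatewise. Let $w$ and $w'$ be unit vectors supported on the sites $i$ and $j$ respectively. Then $|F_w(Y_t)-F_w(Y'_t)|\leq(\kappa\Delta(t))_i$, so that
$$|\nabla_lP_tF_w|\leq e^{c_1t}(\kappa e^{t\kappa})_{il}\,,\qquad\text{while}\qquad|\nabla_lF_{w'}|\leq\kappa_{lj}\,.$$
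Summing over $l$ and integrating in $t$, we get $\|Q_{ij}\|\leq M_{ij}-\kappa_{ij}$.

By \eqref{eqhess}, the blocks of $\Hess U_\Lambda+Q'$ thus have norms at most $M_{ij}$. The off-diagonal part of its restriction to $I_k$ therefore has norm at most $\|M\|/r\leq g/4$. Adding the contribution of $Q'$ gives the result.
\end{proof}

We can now apply the Helffer--Ledoux criterion (\cite{Hel,Led}, see also \cite[Proposition 4.1]{CG}). Fix a non-empty class $I_k$ and let $\Lambda=I_1\cup\dots\cup I_k$. Write $x_\Lambda=(y,x)$, where $x$ collects the spins of $I_k$ and $y$ those of the earlier classes, and write $U=U_\Lambda$. For $t\geq0$ and $\xi\in(\R^d)^{I_k}$ consider
$$\pi_{y,t,\xi}(dx)\propto e^{-H(x)}dx\,,\qquad H(x)=\sum_{i\in I_k}h_i(x_i)+U(y,x)+\frac t2|x|^2-\langle\xi,x\rangle\,.$$
Thus $\pi_y:=\pi_{y,0,0}$ is the law of $x$ given $y$ under $\mu$.

By \eqref{eqB}, the one-site conditional measures of $\pi=\pi_{y,t,\xi}$ belong to $\M(B)$, whatever $t$ and $\xi$ are. They therefore satisfy \eqref{eqG2} with constant $g$. For $f\in C_0^\infty$ we discard the off-diagonal blocks of $\Hess f$ and use Proposition \ref{propsparse}. The left hand side of \eqref{eqG2} is then at least
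$$\sum_{i\in I_k}\pi\big(\|\nabla^2_{ii}f\|_{HS}^2+\langle\nabla_if,\nabla^2_{ii}H\,\nabla_if\rangle\big)-\frac g2\,\pi(|\nabla f|^2)\ \geq\ \frac g2\,\pi(|\nabla f|^2)\,.$$
On the other hand $\Hess H\geq(t-c_1-B)\,\mathrm{Id}$. Altogether, for all $y$, $t$ and $\xi$,
\begin{equation}\label{eqlambda}
SG(\pi_{y,t,\xi})\geq\lambda(t):=\max(g/2\,,\,t-c_1-B)\,.
\end{equation}

\subsection{The heat flow with a parameter.}

We use the flow of Kim and Milman \cite{KM}, estimated through covariances as in \cite{MS}. We also have to follow its dependence on $y$.

\begin{proposition}\label{propflow}
There is a map $T_k(y,z)$ such that, for every $y$, $T_k(y,\cdot)$ pushes the standard Gaussian measure $\gamma$ of $(\R^d)^{I_k}$ forward to $\pi_y$, and
$$|T_k(y,z)-T_k(y',z')|\leq L_0\,(|y-y'|+|z-z'|)\,.$$
Here $L_0$ depends only on $\rho$ and the data.
\end{proposition}

\begin{proof}
Let $X\sim\pi_y$ and $N\sim\gamma$ be independent. For $s\in[0,1)$ put
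$$Z_s=sX+\sqrt{1-s^2}\,N\,,\qquad t=t(s)=\frac{s^2}{1-s^2}\,.$$
The law of $X$ given $Z_s=z$ is $\pi:=\pi_{y,t,\,s(1+t)z}$, and $\partial_sZ_s=(1+t)(X-sZ_s)$. So the law of $Z_s$ solves the continuity equation with velocity
$$v_s(y,z)=(1+t)\Big(\int x\,\pi(dx)-sz\Big)\,.$$
Since $t'(s)=2s(1+t)^2$, we have
$$D_zv_s=\frac{t'(s)}2\Big(\Cov_\pi(x)-\frac{\mathrm{Id}}{1+t}\Big)\,,\qquad D_yv_s=-(1+t)\Cov_\pi(x,\nabla_yU)\,.$$
By \eqref{eqlambda} and \eqref{eqB},
$$D_zv_s\leq\alpha(s)\,\mathrm{Id}\quad\text{with}\quad\alpha(s)=\frac{t'(s)}2\Big(\frac1{\lambda(t)}-\frac1{1+t}\Big)\geq0\,,$$
and
$$\|D_yv_s\|\leq C_1:=B\,\sup_{t\geq0}\frac{1+t}{\lambda(t)}<+\infty\,.$$
Moreover
$$\Theta:=\int_0^1\alpha(s)\,ds=\frac12\int_0^{+\infty}\Big(\frac1{\lambda(t)}-\frac1{1+t}\Big)dt<+\infty\,.$$

The field $v$ is continuous. As $0\leq\Cov_\pi(x)\leq(2/g)\,\mathrm{Id}$, it is globally Lipschitz in $z$, uniformly for $s$ in compact subsets of $[0,1)$. Its flow $\Psi_s(y,z)$, with $\Psi_0(y,z)=z$, is thus defined on $[0,1)$. By uniqueness for the continuity equation with a Lipschitz field \cite[Section 8.1]{AGS}, $\Psi_s(y,\cdot)$ pushes $\gamma$ forward to the law of $Z_s$.

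The function $\Delta(s)=|\Psi_s(y,z)-\Psi_s(y',z')|$ satisfies $\Delta'\leq\alpha\Delta+C_1|y-y'|$ almost everywhere. Hence
$$\Delta(s)\leq e^\Theta\,(|z-z'|+C_1|y-y'|)\,.$$
In addition $|\Psi_s(y,0)|\leq\mathbb E|Z_s|+e^\Theta\,\mathbb E|N|$ is bounded in $s$. By Ascoli's theorem, $\Psi_s$ converges locally uniformly in $(y,z)$ along some sequence $s\to1$. Since $Z_s\to X$, the limit $T_k$ has the required properties, with $L_0=e^\Theta\max(1,C_1)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thmmain}]
It remains to prove (6) for $\nu=\mu$. Discard the empty classes. Given $z\in(\R^d)^I$, define $x=T(z)$ recursively by
$$x_{I_k}=T_k\big((x_{I_1},\dots,x_{I_{k-1}}),\,z_{I_k}\big)\,.$$
If $z$ is standard Gaussian, each $x_{I_k}$ has the correct conditional law given the previous classes, so $T(z)$ has law $\mu$. For two points $z$ and $z'$, let $\Delta_k$ be the distance between the restrictions of $T(z)$ and $T(z')$ to $I_1\cup\dots\cup I_k$. Then $\Delta_0=0$ and
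$$\Delta_k\leq(1+L_0)\Delta_{k-1}+L_0|z-z'|\,.$$
Therefore $T$ is $(1+L_0)^r$-Lipschitz.
\end{proof}

\section{Some applications and examples.}\label{secappli}

By Theorem \ref{thmmain}, the usual sufficient conditions for a uniform spectral gap become transport theorems.

\begin{corollary}\label{corappli}
Assume (H1) and (H3). Each of the following conditions implies all the statements of Theorem \ref{thmmain}, with constants depending only on $\chi$ and the data.
\begin{enumerate}
\item[(a)] (Helffer--Ledoux criterion.) The law of each spin given all the others has spectral gap at least $S$, the off-diagonal part of $\Hess W$ is everywhere at least $-w\,\mathrm{Id}$, and $S-w\geq1/\chi>0$.
\item[(b)] (Decay of correlations.) For each $i$, $\nabla_iW$ only depends on the spins of a set $N_i\ni i$. There is a matrix $D$ with $\|D\|\leq\chi$ such that
$$|\Cov_\nu(f,f')|\leq D_{ij}\Lip(f)\Lip(f')$$
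for all $\nu\in\G(\mu)$, whenever $f$ and $f'$ only depend on the free spins of $N_i$ and $N_j$ respectively.
\item[(c)] (Ferromagnets with bounded susceptibility.) We have $d=1$ and $\partial^2_{ij}W\leq0$ for $i\neq j$, and the covariance matrix of every $\nu\in\G(\mu)$ has norm at most $\chi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (a) is inherited by conditional measures. It gives (3) with $\rho=S-w$, by the computation leading to \eqref{eqlambda}.

In cases (b) and (c) we check \eqref{eqV} with $\sigma^2=\chi$, and apply Proposition \ref{proppoinc}. For (b) it suffices to expand the variances.

For (c), each $\nu\in\G(\mu)$ has a log-supermodular density, so non-decreasing functions are non-negatively correlated by the FKG inequality \cite{KR}. Suppose that $|\partial_jF|\leq a_j$ for all free sites $j$, and let $F_0=\sum_ja_jx_j$. Both $F_0+F$ and $F_0-F$ are non-decreasing, whence $\Var_\nu(F)\leq\Var_\nu(F_0)\leq\chi|a|^2$. We use this with $a_j=\Lip(u_j)$ and with $a_j=\sum_{i\in\Lambda}\kappa_{ji}|w_i|$.
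\end{proof}

Conversely, (6) bounds all the covariance matrices by $L^2$. For ferromagnets satisfying (H1) and (H3), uniform Lipschitz transport is therefore decided by linear test functions.

\begin{example}\label{extilt}
Take $d=1$, $h_i(s)=s^4-as$ and $W(x)=-\frac b{2n}\big(\sum_i\tanh x_i\big)^2$, with $b$ large. (H1) holds uniformly in $a$, and (H3) holds with $\kappa_{ij}=b/n+b\,\mathbf 1_{i=j}$.

As $a\to+\infty$, the variance of the log-concave law proportional to $e^{-h_i}$ tends to $0$, so its spectral gap tends to infinity. The oscillation of $W$ in one variable is at most $2b$. By the Holley--Stroock lemma, condition (a) holds for $a$ large enough, independently of $n$. So $\mu$ is a Lipschitz image of the Gaussian measure, uniformly in $n$.

However, the tilts of $\mu$ with $\xi=-(a,\dots,a)$ and $0\leq t\leq1$ are symmetric Curie--Weiss models at low temperature, whose covariance has norm of order $n$. The usual covariance estimate for the heat flow, applied to $\mu$ as a whole, thus gives no uniform bound. \hfill$\diamondsuit$
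\end{example}

\begin{remark}
Theorem \ref{thmmain} fails for $\delta=0$, already when $n=d=1$ and $h(s)=s^2$. The choice $W(s)=\ln(1+s^2)-s^2$ gives the Cauchy law, which satisfies (1) but not (3). The choice $W(s)=\sqrt{1+s^2}-s^2$ gives a law which satisfies (3) but not (4). \hfill$\diamondsuit$
\end{remark}

\begin{remark}
It is not enough to assume (1) for $\mu$ alone. Let $m\propto e^{-s^4}ds$, and let $J$ be its Cram\'er transform. Choose $F\in C_0^\infty((1,3))$ such that $J+F$ is positive on $[1,3]$ and has a strict local minimum at $2$. Take $h_i(s)=s^4$ and $W=nF(\bar x)$, where $\bar x=\frac1n\sum_ix_i$. Then (H1) and (H3) hold uniformly in $n$.

By Cram\'er's theorem, the total variation distance between $\mu$ and $m^{\otimes n}$ tends to $0$. So $\mu$ satisfies a concentration bound which is independent of $n$. But a cutoff function of $\bar x$ around $2$ shows that $SG(\mu)$ is exponentially small in $n$. \hfill$\diamondsuit$
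\end{remark}

\begin{remark}
Assumption (H3), as opposed to (H2), is needed in the proof of Theorem \ref{thmmain} only for Proposition \ref{propsparse}. We do not know whether $(3)\Rightarrow(6)$ holds under (H1) and (H2). This would include couplings of Sherrington--Kirkpatrick type. \hfill$\diamondsuit$
\end{remark}

\section{Appendix: the case of one spin.}\label{secapp}

We prove Lemma \ref{lemone}. Inequality \eqref{eqsuper} is a super Poincar\'e inequality in the sense of Wang \cite{Wa}, with a dual Lipschitz norm in place of the $\mathbb L^1$ norm. The tools are standard, but we need uniformity over $\M(B)$ and an exponent of the logarithm strictly larger than $1$. Below $C$ depends only on $B$ and the data, and $\mathcal E(\phi)=m(|\nabla\phi|^2)$.

\medskip

\emph{Convexification.} Fix a smooth radial function $\zeta$ with compact support, equal to $|s|^2/2$ on the unit ball. We may choose it so that $|\zeta|$, $|\nabla\zeta|$ and $\|\Hess\zeta\|$ are bounded by a universal constant $c_2$. For $a\geq1$ put $b=a+c_1+B$, define $\varrho$ by $c_0\varrho^\delta=(c_2+1)b$, and let
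$$\psi(s)=b\,\varrho^2\,\zeta(s/\varrho)+\text{const}\,,$$
where the constant makes $e^{-\psi}m$ a probability measure. Considering $|s|\leq\varrho$ and $|s|>\varrho$ separately, we see that $\Hess(v+\psi)\geq a\,\mathrm{Id}$. Furthermore
$$\|\psi\|_\infty+a^{-1}\|\nabla\psi\|_\infty^2\leq D:=D_0\,a^{1+2/\delta}\,,$$
where $D_0\geq1$ depends only on $B$ and the data. With $a=1$, the Bakry--\'Emery criterion and the Holley--Stroock lemma give $SG(m)\geq e^{-2D_0}=:g(B)$.

\medskip

\emph{A super Poincar\'e inequality.} Let $m(\phi^2)=1$. Apply the log-Sobolev inequality of $e^{-\psi}m$, which holds with constant $2/a$, to $\phi e^{\psi/2}$. Together with Jensen's inequality, it gives
$$-2\ln m(|\phi|)\leq m(\phi^2\ln\phi^2)\leq\frac4a\,\mathcal E(\phi)+D\,.$$
So either $4\,\mathcal E(\phi)\geq aD$ or $m(|\phi|)^2\geq e^{-2D}$. By homogeneity, for all bounded Lipschitz $\phi$,
\begin{equation}\label{eqSP}
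m(\phi^2)\leq\frac4{aD}\,\mathcal E(\phi)+e^{2D}\,m(|\phi|)^2\,.
\end{equation}

\medskip

\emph{Weakening the norm.} Let $m(\phi)=0$, let $0<t\leq1$, and let $P_t$ be the semi-group of $m$. The spectral theorem gives $m((\phi-P_t\phi)^2)\leq t\,\mathcal E(\phi)$. Since $\Hess v\geq-(c_1+B)\,\mathrm{Id}$, the reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} gives $\Lip(P_tu)\leq Ct^{-1/2}\|u\|_\infty$. By duality $m(|P_t\phi|)\leq Ct^{-1/2}\|\phi\|_{*,m}$. Hence
$$m(|\phi|)^2\leq2t\,\mathcal E(\phi)+Ct^{-1}\|\phi\|^2_{*,m}\,.$$
Insert this into \eqref{eqSP} with $t=e^{-2D}/(aD)$. Using $a=(D/D_0)^\theta$ and $aD\leq D^2\leq e^D$, we find
$$\Var_m(\phi)\leq C\,D^{-1-\theta}\,\mathcal E(\phi)+C\,e^{5D}\,\|\phi\|^2_{*,m}\qquad\text{for all }D\geq D_0\,.$$
The choice $D=D_0+\frac1{10}\ln(1/p)$ gives \eqref{eqsuper}. \qed

\end{document}
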